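# A short proof of the Perron–Frobenius theorem for multi-homogeneous mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gautier, Tudisco and Hein extended the Perron–Frobenius theorem to order-preserving multi-homogeneous mappings $F$ on a product of nonnegative orthants. We give a short, self-contained proof of their theorem. If the homogeneity matrix $A$ has spectral radius less than one, a geometric series gives a positive eigenvector, unique up to rescaling. If $A^\top b\le b$ for a positive vector $b$, we apply this to the entrywise power $F(x)^{1/(1+\varepsilon)}$ and let $\varepsilon\to0$. This one limit gives a maximal nonnegative eigenvector, the Collatz–Wielandt formula and, under a graph condition, a positive eigenvector. Under connectivity conditions on the Jacobian at a positive eigenvector, uniqueness, strict maximality and convergence of the normalized iterates follow from the equality case of one inequality. We use neither Brouwer's theorem nor any earlier nonlinear Perron–Frobenius theorem. Two clauses of the original statements fail as printed; we give counterexamples and prove corrected versions.

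## 1. Introduction

The theorem of Perron and Frobenius has been carried over from nonnegative matrices to order-preserving homogeneous mappings [10, 13] and to nonnegative multilinear forms [4]. Gautier, Tudisco and Hein [7] covered both extensions with a theorem on multi-homogeneous mappings, which they applied to tensors in [8]. Such a mapping $F$ acts on $d$ blocks of variables, and a nonnegative $d\times d$ matrix $A$ records how $F$ responds when the blocks are rescaled.

Their theorem consists of the following statements, in which $b$ is a positive vector of weights. We use the numbering of the accepted version of [7].

- If $\rho(A)<1$, there is a positive eigenvector, unique up to rescaling (Theorem 3.1).
- If $A^\top b=b$, a nonnegative eigenvector attains the spectral radius of $F$, and this radius obeys two Gelfand-type formulas (Theorem 4.1). Under a graph condition, there is a positive eigenvector (Theorem 5.2).
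- If $A^\top b=b$, or if $\rho(A)<1$ and $A^\top b\le b$, the Collatz–Wielandt formula holds (Theorem 6.1).
- In the nonexpansive case, a positive eigenvector with irreducible Jacobian is unique, and it strictly dominates all eigenvectors with a zero entry (Theorem 6.2).
- The normalized iterates converge to a positive eigenvector if $\rho(A)<1$, or if $A^\top b=b$ and the Jacobian there is primitive. They give monotone bounds on the spectral radius when $A^\top b\le b$, and converge linearly in the contractive case (Theorem 7.1).

The proof in [7] treats these statements by different methods. Existence rests on Brouwer's theorem and on a comparison of the Bonsall and cone spectral radii. Uniqueness rests on a linearization theorem for nonexpansive mappings and on Cesàro limits of $A^k$. Convergence rests on Całka's theorem and the structure of $\omega$-limit sets. For several steps the reader is asked to adapt a proof from [10].

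We replace this apparatus by two lemmas. Lemma 4.2 observes that a nonexpansive mapping becomes a contraction when it is raised to a power less than one. This produces positive super-eigenvectors converging to an eigenvector, and both existence theorems and all formulas for the spectral radius follow. Lemma 6.3 is a maximum principle with a four-line proof, and it gives uniqueness, strict maximality and convergence. Beyond these we need only compactness and the convergence of $\sum_kA^k$ for $\rho(A)<1$. The contractive and nonexpansive cases are treated together under the hypothesis $A^\top b\le b$.

The ingredients have well-known ancestors. The contraction argument is Bushell's [3] when $d=1$. We run it with a vector-valued Hilbert metric, as in Gautier's thesis [6] and in the manner of Perov [14]. Lemma 4.2 is a multiplicative form of the vanishing discount method of dynamic programming [2]. The use of a graph to bound super-eigenvectors is due to Gaubert and Gunawardena [5]. Following the coordinates at which a ratio is extremal is a classical route to uniqueness; for $d=1$ see [1] and the account of the conditions of Morishima and Oshime in [11]. Hypotheses on the Jacobian go back to Nussbaum [13]. Our convergence argument is an instance of LaSalle's invariance principle [9]; see [12] for related results when $d=1$. Finally, Lemma 2.2 and the computations behind (4.3) and (7.1) are, in substance, in [7], and we reprove them. Our contribution is the short route through the whole multi-homogeneous theorem.

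Two clauses of [7] need correction. The strict maximality in its Theorem 6.2 requires $\rho(A)\le1$, which is assumed in the result from which it is deduced but omitted from the statement (Example 6.2). The rate $\rho(A)^k$ in its Theorem 7.1 holds when $A^\top b=\rho(A)b$, but not for general weights (Example 3.2). We prove both corrected clauses, and all other assertions of the six theorems as stated.

Section 2 fixes the notation and proves the basic inequality. Section 3 treats contractions, Section 4 the spectral radius, Section 5 positive eigenvectors, Section 6 uniqueness and Section 7 convergence. Each of these five sections opens with its theorem and a comparison with [7], and the proof follows.

## 2. Setting and notation

### 2.1. The class of mappings

Let $\mathcal K_+=\mathbb R^{n_1}_+\times\dots\times\mathbb R^{n_d}_+$. Let $\mathcal K_{++}$ be its interior, and let $\mathcal K_{+,0}$ be the set of vectors in $\mathcal K_+$ with no zero block. The set $\mathcal I$ of coordinates is partitioned into blocks $\mathcal I_1,\dots,\mathcal I_d$. The letters $i,j$ always denote blocks and $p,q$ denote coordinates, so that $x_i\in\mathbb R^{n_i}$ and $x_p\in\mathbb R$.

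Inequalities, products, quotients, logarithms and real powers of vectors are entrywise. We write $\mathbf 1$ for a vector of ones and $e_q$ for a coordinate vector. For $\alpha\in\mathbb R^d$ put $\alpha\otimes x=(\alpha_1x_1,\dots,\alpha_dx_d)$. When $\alpha$ is positive we call this a *rescaling* of $x$, and we put $\alpha^A=\exp(A\ln\alpha)$.

**Definition 2.1.** The class $\mathcal H^d$ consists of the continuous order-preserving mappings $F\colon\mathcal K_+\to\mathcal K_+$ such that $F(\mathcal K_{++})\subset\mathcal K_{++}$ and, for some nonnegative matrix $A$,
$$F(\alpha\otimes x)=\alpha^A\otimes F(x)\qquad\forall\,\alpha\in\mathbb R^d_{++},\ x\in\mathcal K_+ .$$
A pair $(\lambda,u)\in\mathbb R^d_+\times\mathcal K_{+,0}$ is an *eigenpair*, and $u$ an *eigenvector*, if $F(u)=\lambda\otimes u$.

In [7] it is also assumed that $A$ has no zero row; we do not need this. **Throughout, $F\in\mathcal H^d$ has homogeneity matrix $A$, and $b\in\mathbb R^d_{++}$ satisfies $\sum_ib_i=1$.**

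### 2.2. Normalization and distances

As in [7], each $\mathbb R^{n_i}$ carries a monotonic norm, meaning that $|x_i|\le|y_i|$ implies $\|x_i\|\le\|y_i\|$. The norm may depend on $i$. Let
$$\mathbb S_+=\{x\in\mathcal K_+:\|x_i\|=1\ \forall i\},\qquad \mathbb S_{++}=\mathbb S_+\cap\mathcal K_{++}.$$
The set $\mathbb S_+$ is compact, and we fix $\kappa\ge1$ with $x\le\kappa\mathbf 1$ for all $x\in\mathbb S_+$. Rescalings of eigenvectors are eigenvectors, so we look for eigenvectors in $\mathbb S_+$.

For $x\in\mathbb S_{++}$, let $G(x)$ be the rescaling of $F(x)$ that lies in $\mathbb S_{++}$. The mapping $G$ is continuous, and its fixed points are the eigenvectors of $F$ in $\mathbb S_{++}$.

For $\alpha\in\mathbb R^d_+$ write $\langle\alpha\rangle=\prod_i\alpha_i^{b_i}$. The *spectral radius* of $F$ is
$$r_b(F)=\sup\{\langle\lambda\rangle:\ F(u)=\lambda\otimes u\text{ for some }u\in\mathbb S_+\}.$$

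For $x\in\mathcal K_+$, define vectors $\mathfrak M(x/y)$ and $\mathfrak m(x/y)$ in $\mathbb R^d_+$ by
$$\mathfrak M_i(x/y)=\max_{p\in\mathcal I_i}\frac{x_p}{y_p}\quad(y\in\mathcal K_{++}),\qquad \mathfrak m_i(x/y)=\min_{p\in\mathcal I_i,\ y_p>0}\frac{x_p}{y_p}\quad(y\in\mathcal K_{+,0}).$$
For $x,y\in\mathcal K_{++}$ put
$$H(x,y)=\ln\mathfrak M(x/y)+\ln\mathfrak M(y/x)\in\mathbb R^d_+,\qquad\mu_b(x,y)=b^\top H(x,y).$$
Thus $H$ lists the Hilbert distances between corresponding blocks, and $\mu_b$ is the weighted Hilbert metric. Neither changes when $x$ or $y$ is rescaled.

### 2.3. The basic inequality

**Lemma 2.2.**

(a) *If $x\in\mathcal K_{+,0}$ and $y\in\mathcal K_{++}$, then*
$$\mathfrak M\big(F(x)/F(y)\big)\le\mathfrak M(x/y)^A.\tag{2.1}$$
*Consequently $H(F(x),F(y))\le A\,H(x,y)$ for $x,y\in\mathcal K_{++}$.*

(b) *If $x\in\mathbb S_+$ and $y\in\mathbb S_{++}$, then $\mathfrak M(x/y)\ge\mathbf 1$.*

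(c) *If $A^\top b\le b$, then $\langle t^A\rangle\le\langle t\rangle$ for all $t\ge\mathbf 1$. If $A^\top b=b$, then $\langle t^A\rangle=\langle t\rangle$ for all positive $t$.*

*Proof.* With $t=\mathfrak M(x/y)$ we have $x\le t\otimes y$. Applying $F$ gives (2.1), and adding the logarithms of (2.1) for $(x,y)$ and $(y,x)$ gives the bound on $H$. Taking norms of the blocks in $x\le t\otimes y$ gives (b). For (c), note that $\ln\langle t^A\rangle=(A^\top b)^\top\ln t$. ∎

## 3. Strict contractions

We begin with the case $\rho(A)<1$, from which all later existence results are derived.

**Theorem 3.1.** *If $\rho(A)<1$, then $F$ has exactly one eigenvector $u$ in $\mathbb S_{++}$. For every $x\in\mathbb S_{++}$ we have $G^k(x)\to u$ and*
$$H(G^k(x),u)\le A^kH(x,u).$$
*In particular, if $A^\top b\le c\,b$, then $\mu_b(G^k(x),u)\le c^k\mu_b(x,u)$.*

This contains [7, Theorem 3.1] and the contractive part of [7, Theorem 7.1]. The latter states the bound $\mu_b(G^k(x),u)\le\rho(A)^k\mu_b(x,u)/(1-\rho(A))$ under the hypothesis $Ab<b$. If $\rho(A)<1$ and $A^\top b=\rho(A)b$, Theorem 3.1 gives this bound, even without the denominator. For other weights it can fail.

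**Example 3.2.** On $\mathbb R^2_+\times\mathbb R^2_+$ with maximum norms, let
$$F(x_1,x_2)=\big(x_1^{1/2}x_2^{1/4},\,x_2^{1/2}\big),\qquad A=\begin{pmatrix}1/2&1/4\\0&1/2\end{pmatrix},\qquad b=(\tfrac12,\tfrac12).$$
Then $Ab<b$, $A^\top b<b$, $\rho(A)=\frac12$ and $u=\mathbf 1$. For $x=((1,1),(1,e^{-1}))$ we get $H(G^k(x),u)=2^{-k}(k/2,1)$. Hence $\mu_b(G^k(x),u)=(1+k/2)\,2^{-k}\mu_b(x,u)$, which exceeds the printed bound for $k\ge3$.

### 3.1. Summing a geometric series

*Proof of Theorem 3.1.* Let $x,y\in\mathbb S_{++}$. By Lemma 2.2(b), both summands of $H(x,y)$ are nonnegative, so
$$|\ln x_p-\ln y_p|\le H_i(x,y)\qquad\forall\,p\in\mathcal I_i.\tag{3.1}$$
By Lemma 2.2(a), $H(G^k(x),G^k(y))\le A^kH(x,y)$.

Take $y=G(x)$. Since $\sum_kA^k$ converges, (3.1) shows that $\ln G^k(x)$ is a Cauchy sequence. So $G^k(x)$ tends to some $u\in\mathbb S_{++}$, and $G(u)=u$ by continuity.

Now take $y=u$ and let $x$ be arbitrary. This gives the bound on $H$, and multiplying by $b^\top$ gives the bound on $\mu_b$. By (3.1) every orbit tends to $u$, so $G$ has no other fixed point. ∎

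## 4. The spectral radius and the Collatz–Wielandt formula

For $x\in\mathbb S_+$ and $y\in\mathbb S_{++}$, define
$$\underline{\mathrm{cw}}(x)=\big\langle\mathfrak m(F(x)/x)\big\rangle,\qquad\overline{\mathrm{cw}}(y)=\big\langle\mathfrak M(F(y)/y)\big\rangle .$$
For $x\in\mathcal K_+$, let $N(x)=\prod_i\|x_i\|^{b_i}$.

**Theorem 4.1.** *Suppose that $A^\top b\le b$. Then $F$ has an eigenpair $(\lambda,u)$ with $u\in\mathbb S_+$ and $\langle\lambda\rangle=r_b(F)$, and*
$$\max_{x\in\mathbb S_+}\underline{\mathrm{cw}}(x)=r_b(F)=\inf_{y\in\mathbb S_{++}}\overline{\mathrm{cw}}(y).\tag{4.1}$$
*Every eigenpair $(\theta,v)$ with $v\in\mathbb S_{++}$ satisfies $\langle\theta\rangle=r_b(F)$. If $A^\top b=b$, then also*
$$r_b(F)=\sup_{x\in\mathcal K_{+,0}}\limsup_{k\to\infty}N(F^k(x))^{1/k}=\lim_{k\to\infty}\sup_{x\in\mathbb S_+}N(F^k(x))^{1/k}.\tag{4.2}$$

This contains [7, Theorems 4.1 and 6.1]. There the Gelfand-type formulas (4.2) come first and are used to prove the rest. We go in the opposite direction, so that (4.2) is a consequence of (4.1).

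### 4.1. Approximation by contractions

**Lemma 4.2.** *Suppose that $A^\top b\le b$. Then there are an eigenpair $(\lambda,u)$ with $u\in\mathbb S_+$, and sequences $w^{(k)}\in\mathbb S_{++}$ and $\beta^{(k)}\in\mathbb R^d_{++}$, such that*
$$F(w^{(k)})\le\beta^{(k)}\otimes w^{(k)},\qquad w^{(k)}\to u,\qquad\beta^{(k)}\to\lambda .$$

*Proof.* Since $(A^\top)^kb\le b$ for all $k$, the powers of $A$ are bounded, so $\rho(A)\le1$. For $\varepsilon>0$, the mapping $x\mapsto F(x)^{1/(1+\varepsilon)}$ lies in $\mathcal H^d$ and has homogeneity matrix $A/(1+\varepsilon)$. By Theorem 3.1 it has an eigenvector in $\mathbb S_{++}$. Since $\mathbb S_+$ is compact, we can choose $\varepsilon_k\downarrow0$, $w^{(k)}\in\mathbb S_{++}$ and $\theta^{(k)}\in\mathbb R^d_{++}$ with
$$F(w^{(k)})=\theta^{(k)}\otimes(w^{(k)})^{1+\varepsilon_k},\qquad w^{(k)}\to u\in\mathbb S_+ .$$
Then $(w^{(k)})^{1+\varepsilon_k}\to u$ as well. Taking norms of the blocks shows that $\theta^{(k)}_i\to\lambda_i:=\|F_i(u)\|$, and so $F(u)=\lambda\otimes u$. Finally $(w^{(k)})^{1+\varepsilon_k}\le\kappa^{\varepsilon_k}w^{(k)}$, so we may take $\beta^{(k)}=\kappa^{\varepsilon_k}\theta^{(k)}$. ∎

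*Proof of Theorem 4.1.* Let $x\in\mathbb S_+$ and $y\in\mathbb S_{++}$. Put $t=\mathfrak M(x/y)\ge\mathbf 1$, $\theta=\mathfrak m(F(x)/x)$ and $\beta=\mathfrak M(F(y)/y)$. Then
$$\theta\otimes x\le F(x)\le t^A\otimes F(y)\le(t^A\beta)\otimes y .$$
Reading this in each block at a coordinate where $x_p=t_iy_p$ gives $\theta t\le t^A\beta$. By Lemma 2.2(c) we get $\langle\theta\rangle\le\langle\beta\rangle$, that is,
$$\underline{\mathrm{cw}}(x)\le\overline{\mathrm{cw}}(y).\tag{4.3}$$
Every eigenpair $(\theta,v)$ with $v\in\mathbb S_+$ has $\underline{\mathrm{cw}}(v)=\langle\theta\rangle$. Hence, with the notation of Lemma 4.2,
$$\underline{\mathrm{cw}}(u)=\langle\lambda\rangle\le r_b(F)\le\sup_{\mathbb S_+}\underline{\mathrm{cw}}\le\inf_{\mathbb S_{++}}\overline{\mathrm{cw}}\le\lim_{k}\langle\beta^{(k)}\rangle=\langle\lambda\rangle .$$
So equality holds throughout, which proves the first assertion and (4.1). If the eigenvector $v$ is positive, then also $\overline{\mathrm{cw}}(v)=\langle\theta\rangle$, and (4.1) gives $\langle\theta\rangle=r_b(F)$.

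Now let $A^\top b=b$, and let $y$ and $\beta$ be as above. For any positive $t$, the inequality $x\le t\otimes y$ implies $F(x)\le(t^A\beta)\otimes y$, and $\langle t^A\beta\rangle=\langle t\rangle\,\overline{\mathrm{cw}}(y)$. By induction, $x\le Cy$ implies $N(F^k(x))\le C\,\overline{\mathrm{cw}}(y)^k$. Every $x\in\mathcal K_+$ admits such a constant $C>0$, and one constant serves all of $\mathbb S_+$. By (4.1), both expressions in (4.2), read with upper limits, are therefore at most $r_b(F)$.

This settles the case $r_b(F)=0$. Otherwise $\lambda$ is positive, and the identity $F(t\otimes u)=(t^A\lambda)\otimes u$ gives $N(F^k(u))=r_b(F)^k$ by the same induction. This is the matching lower bound. ∎

## 5. Existence of a positive eigenvector

The eigenvector of Theorem 4.1 may have zero entries, and a graph condition rules this out. All our graphs are directed and have node set $\mathcal I$. Walks may have length zero.

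**Definition 5.1.** A graph is *block-connected* if for every node $q$ there is a block all of whose nodes have a walk to $q$. A set of nodes is *closed* if no edge leaves it.

We use block-connectedness only through the following immediate consequence:
$$\text{in a block-connected graph, a closed set that meets every block equals }\mathcal I.\tag{5.1}$$
As in [5, 7], the graph $\mathcal G(F)$ has an edge $p\to q$ when $F_p(\mathbf 1+se_q)\to\infty$ as $s\to\infty$.

**Theorem 5.2.** *If $A^\top b\le b$ and $\mathcal G(F)$ is block-connected, then $F$ has an eigenvector in $\mathbb S_{++}$.*

This contains [7, Theorem 5.2]. The hypothesis there is that, for every node $q$ and every choice of one node from each block, some chosen node has a path to $q$. This fails exactly when, for some $q$, each block contains a node with no path to $q$. So it is the same as block-connectedness.

### 5.1. Bounding the super-eigenvectors

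*Proof of Theorem 5.2.* Take $u$, $w^{(k)}$ and $\beta^{(k)}$ from Lemma 4.2. We show that $u$ is positive.

Let $y^{(k)}=t^{(k)}\otimes w^{(k)}$ be the rescaling whose smallest entry in each block is $\kappa$. Then $t^{(k)}\ge\mathbf 1$, $y^{(k)}\ge\mathbf 1$ and
$$F(y^{(k)})\le\gamma^{(k)}\otimes y^{(k)},\qquad\gamma^{(k)}=\beta^{(k)}(t^{(k)})^A/t^{(k)} .$$
Reading this at a smallest entry of block $i$ gives $\kappa\gamma^{(k)}_i\ge\min_pF_p(\mathbf 1)>0$. On the other hand, $\langle\gamma^{(k)}\rangle\le\langle\beta^{(k)}\rangle$ by Lemma 2.2(c), and the right side is bounded. Hence every entry of $\gamma^{(k)}$ is bounded, and $F(y^{(k)})\le Cy^{(k)}$ with $C$ independent of $k$.

Pass to a subsequence along which each entry of $y^{(k)}$ converges in $[\kappa,\infty]$. Let $Z$ be the set of coordinates with a finite limit. It meets every block. If $p\in Z$ and $p\to q$ is an edge, then
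$$F_p\big(\mathbf 1+(y^{(k)}_q-1)e_q\big)\le F_p(y^{(k)})\le Cy^{(k)}_p$$
stays bounded, so $q\in Z$. By (5.1), $Z=\mathcal I$. Thus $y^{(k)}$ converges to a vector in $\mathcal K_{++}$, and $u$ is a rescaling of this vector. ∎

**Remark 5.3.** The dual criterion [7, Corollary 5.3] assumes instead that $\mathcal G(\hat F)$ is block-connected, where $\hat F(x)=\mathbf 1/F(\mathbf 1/x)$ on $\mathcal K_{++}$. It follows without extending $\hat F$ to the boundary. The mapping $\hat F$ is continuous and order-preserving, has homogeneity matrix $A$, and Theorem 3.1 uses only values on $\mathcal K_{++}$. The construction in Lemma 4.2 therefore gives $w^{(k)}\to u$, and $\beta^{(k)}$ is bounded because $\hat F(w^{(k)})\le\hat F(\kappa\mathbf 1)$. The proof above then shows that $u$ is positive. By continuity at $u$, it is an eigenvector of $\hat F$, so $\mathbf 1/u$ is an eigenvector of $F$.

## 6. Uniqueness and strict maximality

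If $F$ is differentiable at $u\in\mathcal K_{++}$, its Jacobian $DF(u)$ is nonnegative because $F$ is order-preserving. The *graph of $DF(u)$* has an edge $p\to q$ when $\partial F_p(u)/\partial x_q>0$.

**Theorem 6.1.** *Suppose that $A^\top b\le b$, that $F$ is differentiable at an eigenvector $u\in\mathbb S_{++}$, and that the graph of $DF(u)$ is block-connected. Then every eigenpair $(\theta,v)$ with $v\in\mathbb S_+\setminus\{u\}$ satisfies $\langle\theta\rangle<r_b(F)$. In particular, $u$ is the only eigenvector in $\mathbb S_{++}$.*

The graph of an irreducible matrix is block-connected. Together with Theorem 3.1, this gives [7, Theorem 6.2], with $\rho(A)\le1$ understood in its second half. It also gives the refinement [7, Theorem 6.3], whose graph hypothesis is that all nodes of one fixed block have walks to every node. The restriction $\rho(A)\le1$ cannot be dropped.

**Example 6.2.** Let $d=1$, use the Euclidean norm, and let $F(s,t)=(s^2+st/4,\ t^2+st/4)$, so that $A=2$. The only eigenvector in $\mathbb S_{++}$ is $(1,1)/\sqrt2$. It has a positive Jacobian and eigenvalue $5\sqrt2/8<1$. The other eigenvectors in $\mathbb S_+$ are $(1,0)$ and $(0,1)$, with eigenvalue $1$. So the spectral radius is attained on the boundary.

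### 6.1. A maximum principle

Fix an eigenpair $(\lambda,u)$ with $u\in\mathbb S_{++}$ and $F$ differentiable at $u$. Note that $\lambda$ is positive. For $x\in\mathcal K_{+,0}$, define the *contact set*
$$Z(x)=\bigcup_{i=1}^d\big\{p\in\mathcal I_i:\ x_p/u_p=\mathfrak M_i(x/u)\big\}.$$
It meets every block and does not change when $x$ is rescaled. It equals $\mathcal I$ only if $x$ is a rescaling of $u$.

**Lemma 6.3.** *Let $x\in\mathcal K_{+,0}$, and suppose that equality holds in (2.1) for the pair $(x,u)$. Then every edge of the graph of $DF(u)$ that starts in $Z(F(x))$ ends in $Z(x)$.*

*Proof.* Put $t=\mathfrak M(x/u)$, and let $p\to q$ be an edge with $p\in\mathcal I_i$ and $q\notin Z(x)$. For small $\varepsilon>0$ we have $x\le t\otimes(u-\varepsilon e_q)$ and $F_p(u-\varepsilon e_q)<F_p(u)$. Hence
$$F_p(x)/F_p(u)<(t^A)_i=\mathfrak M_i\big(F(x)/F(u)\big).$$
Since $F(u)$ is a rescaling of $u$, this says that $p\notin Z(F(x))$. ∎

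*Proof of Theorem 6.1.* By Theorem 4.1, $\langle\lambda\rangle=r_b(F)$. Let $(\theta,v)$ be an eigenpair with $v\in\mathbb S_+$ and $\langle\theta\rangle=\langle\lambda\rangle$, so that $\theta$ is positive. We show that $v=u$.

Put $t=\mathfrak M(v/u)\ge\mathbf 1$. Inequality (2.1) for $(v,u)$ reads $t\theta/\lambda\le t^A$, whereas
$$\langle t\theta/\lambda\rangle=\langle t\rangle\ge\langle t^A\rangle .$$
As all weights are positive, equality holds in (2.1). Since $Z(F(v))=Z(v)$, Lemma 6.3 shows that $Z(v)$ is closed. By (5.1), $Z(v)=\mathcal I$, and so $v=u$.

The last assertion follows because every eigenvector in $\mathbb S_{++}$ attains $r_b(F)$, by Theorem 4.1. ∎

**Remark 6.4.** The same argument gives the refinement [7, Theorem 6.7], which we do not use elsewhere. Let $A$ be irreducible with $\rho(A)=1$, and put $Lz=\lambda^{-1}\otimes DF(u)z$. The claim is that $\rho(L)=1$, and that $u$ is the only eigenvector in $\mathbb S_{++}$ if $\dim\ker(I-L)=1$.

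By the linear Perron–Frobenius theorem, we may choose positive $a,b$ with $Aa=a$ and $A^\top b=b$. Differentiating the homogeneity relation gives $L(\alpha\otimes u)=(A\alpha)\otimes u$ for all $\alpha\in\mathbb R^d$. This has two consequences.

- The matrix $L$ fixes the positive vector $a\otimes u$, so it is diagonally similar to a stochastic matrix, and $\rho(L)=1$. Every nonempty closed set supports a stationary distribution. So if $\dim\ker(I-L)=1$, any two nonempty closed sets intersect.
- If $A_{ij}>0$, every node of $\mathcal I_i$ has an edge into $\mathcal I_j$. So every nonempty closed set meets every block.

Let $v\in\mathbb S_{++}$ be an eigenvector. The proof above shows that $Z(v)$ is closed. The same proof with reversed inequalities, using $\mathfrak m(v/u)\le\mathbf 1$ and $u+\varepsilon e_q$, shows that the set where $v/u$ attains its block minima is closed. The intersection of the two sets is nonempty and closed, so it meets every block. Thus $v/u$ is constant on each block, and $v=u$.

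## 7. Convergence of the normalized iterates

Call a graph *block-primitive* if for every node $q$ there are a block and an integer $k\ge1$ such that every node of that block has a walk of length exactly $k$ to $q$. The graph of a primitive matrix is block-primitive.

**Theorem 7.1.** *Suppose that $A^\top b\le b$. Let $x^{(0)}\in\mathbb S_{++}$ and $x^{(k+1)}=G(x^{(k)})$. Then, for all $k\ge0$,*
$$\underline{\mathrm{cw}}(x^{(k)})\le\underline{\mathrm{cw}}(x^{(k+1)})\le r_b(F)\le\overline{\mathrm{cw}}(x^{(k+1)})\le\overline{\mathrm{cw}}(x^{(k)}).\tag{7.1}$$
*If moreover $F$ is differentiable at an eigenvector $u\in\mathbb S_{++}$ and the graph of $DF(u)$ is block-primitive, then $x^{(k)}\to u$.*

Together with Theorem 3.1, this gives [7, Theorem 7.1], with the rate corrected as in Section 3. The graph hypothesis is weaker than primitivity. For instance, it holds for $F(x_1,x_2)=(Mx_2,M^\top x_1)$ with $M$ a positive matrix, although the Jacobian of this mapping has period two.

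### 7.1. The maximum principle along an orbit

*Proof of Theorem 7.1.* Let $x\in\mathbb S_{++}$ and $y=G(x)$, and write $F(x)=\nu\otimes y$. Put $t=\mathfrak M(y/x)$ and $s=\mathfrak M(x/y)$, both of which are at least $\mathbf 1$. By (2.1),
$$\begin{aligned}
\mathfrak M(F(x)/x)&=\nu t,&\qquad\mathfrak M(F(y)/y)&=\nu\,\mathfrak M(F(y)/F(x))\le\nu\,t^A,\\
\mathfrak m(F(x)/x)&=\nu/s,&\qquad\mathfrak m(F(y)/y)&=\nu/\mathfrak M(F(x)/F(y))\ge\nu/s^A .
\end{aligned}$$
Lemma 2.2(c) now gives the outer inequalities in (7.1), and (4.1) gives the inner ones.

We turn to convergence. For every $x\in\mathbb S_{++}$, Lemma 2.2(a) gives
$$\mu_b(G(x),u)=b^\top H(F(x),F(u))\le b^\top A\,H(x,u)\le\mu_b(x,u).\tag{7.2}$$
The first inequality is a sum, with positive weights, of the logarithms of (2.1) for $(x,u)$ and $(u,x)$. So equality in (7.2) forces equality in (2.1) for $(x,u)$.

By (7.2), $\mu_b(x^{(k)},u)$ decreases to a limit $\ell$. By (3.1), the iterates stay in a compact subset of $\mathbb S_{++}$. Let $z$ be an accumulation point. Each $G^k(z)$ is then an accumulation point too, so $\mu_b(G^k(z),u)=\ell$ for all $k\ge0$.

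Thus equality holds in (7.2) at every point $G^k(z)$. By Lemma 6.3, every edge that starts in $Z(G^{k+1}(z))$ ends in $Z(G^k(z))$. Consequently, every walk of length $k$ that starts in $Z(G^k(z))$ ends in $Z(z)$.

Given a node $q$, choose a block and a length $k$ as in the definition of block-primitivity. The set $Z(G^k(z))$ meets that block, so $q\in Z(z)$. Hence $Z(z)=\mathcal I$ and $z=u$. Since $u$ is the only accumulation point, $x^{(k)}\to u$. ∎
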